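# Constrained optimal trajectories at characteristic points: absence of corners, optimal regularity and Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal trajectories for driftless dynamics with smooth vector fields and a cost quadratic in the control. The state is confined to a compact set with smooth boundary, and no inward pointing condition is assumed. Under the Hörmander condition of step two, we prove that optimal trajectories have no corners: at each interior time, every blow-up is a straight line. In step three, a smooth constraint can force a corner.

For strongly bracket generating fields, and for Grushin-type fields with integer exponent, we prove more. Optimal trajectories are $C^1$ at interior times, and they are $W^{2,2}$, hence $C^{1,1/2}$, near each interior time of nonzero speed. The exponent $1/2$ is optimal, already for shortest paths in the Heisenberg group.

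Finally, we consider constrained mean field games with step-two dynamics and a regular nonlocal coupling. Every relaxed equilibrium is driven by a feedback and solves the continuity equation. The Hamilton–Jacobi equation holds pointwise on the support of the population, at interior times and off the characteristic set.

## 1 Introduction

We consider an agent who must remain in a compact set $\Sigma\subset\mathbb R^n$ with smooth boundary, moves according to

$$\dot y(t)=\sum_{i=1}^k\alpha_i(t)X_i(y(t)),\tag{1.1}$$

and pays

$$\int_0^T\Big[\frac{|\alpha(t)|^2}{2}+\ell(y(t),t)\Big]dt+g(y(T)).\tag{1.2}$$

The smooth vector fields $X_i$ need not span $\mathbb R^n$. The model cases are the Grushin fields $\partial_1$, $x_1^\nu\partial_2$ and the Heisenberg fields $\partial_1+x_2\partial_3$, $\partial_2$.

A point of $\partial\Sigma$ is *characteristic* when all the $X_i$ are tangent to $\partial\Sigma$ there. Soner's inward pointing condition [21] fails at such points. In general they cannot be avoided: for the Heisenberg fields, every boundary diffeomorphic to a sphere contains one.

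For Grushin-type dynamics, Cutrì, Mannucci, Marchi and Tchou [10] replaced the inward pointing condition by reachability or unreachability assumptions. They obtained the continuity of the value function and the existence of relaxed equilibria, in the sense of [5], for the associated mean field game (MFG). For the dynamics $\dot y=\alpha$ the theory goes further. Cannarsa, Capuani and Cardaliaguet proved that constrained optimal trajectories are $C^{1,1}$ [6], and from this they recovered the MFG system of partial differential equations [7]. For degenerate dynamics, the same program requires us to understand how an optimal trajectory crosses a characteristic point. This is the question we address.

Our first result, Theorem 4.1, concerns all systems whose fields and first brackets span $\mathbb R^n$. It shows that optimal trajectories have no corners at interior times. Brackets of length three are not enough: Example 6.2 exhibits a shortest path with a right angle, for the Martinet fields and a quadric boundary.

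Our second result, Theorem 5.1, concerns strongly bracket generating fields, which include all contact structures, and Grushin-type fields with integer $\nu$. Optimal controls are continuous in $(0,T)$ and locally $W^{1,2}$ where they do not vanish. In particular, shortest paths are locally $C^{1,1/2}$ away from their endpoints. The same holds in every Carnot group of step two when the boundary has definite second fundamental form at its characteristic points (Corollary 4.1). The $C^{1,1}$ regularity of the Euclidean theory is false here. In Example 6.1, a shortest path in a smooth domain of the Heisenberg group is not $C^{1,\gamma}$ near an interior time for any $\gamma>1/2$.

For general step-two systems we leave one case open, which is described in Theorem 4.1-(ii). In that case we exclude corners but do not prove $C^1$ regularity.

As an application, Theorem 7.1 derives the MFG system from the Lagrangian formulation for step-two dynamics and regular couplings. The drift is identified with a gradient of the value function outside the characteristic set.

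Let us recall the related literature. Riemannian shortest paths around smooth obstacles are $C^{1,1}$; see [4] and, for recent developments, [3]. Regularity theorems for state-constrained optimal controls, starting with [11], rest on constraint qualifications which fail at characteristic points. Conditions involving a transversal bracket were used in [19] and [9] to obtain the continuity of the value function. The MFG system with degenerate dynamics and no constraints was studied in [17].

Without constraints, sub-Riemannian shortest paths are smooth in step two, as a consequence of the Goh condition [2]. They have no corners in any step [12], although they need not be smooth [8]. Example 6.2 shows that the theorem of [12] does not survive the addition of a smooth obstacle.

Several of our tools have earlier sources. Cutting a corner and then correcting the endpoint is the strategy of [14, 12]. Oscillating variations which generate brackets at linear cost come from [2, 1]. Paying for an endpoint error through the Hölder continuity of the distance is used in [16]. The additional difficulty here is that the corrections must themselves respect the constraint. We overcome it by spreading one-sided loops over many dyadic scales around the characteristic time.

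The rest of this section fixes the setting. Section 2 shows that violating the constraint costs at most a square root. Section 3 introduces a lifting property and proves that it implies $W^{1,2}$ regularity of the control. Sections 4 and 5 contain the two main theorems, Section 6 the counterexamples, and Section 7 the application to mean field games.

### 1.1 Setting of the control problem

Let $\Sigma=\{h\ge0\}$ be compact, with $h\in C^\infty(\mathbb R^n)$ and $\nabla h\neq0$ on $\{h=0\}$. The fields $X_1,\dots,X_k$ are $C^\infty$. Modifying them away from $\Sigma$, we may suppose that they have compact support. The cost $\ell$ is continuous on $\mathbb R^n\times[0,T]$, and $D_x\ell$ is bounded and Lipschitz continuous in $(x,t)$.

For $a,a'\in\mathbb R^k$ we write
$$X_a=\sum_i a_iX_i,\qquad b=(X_1h,\dots,X_kh),\qquad B(a,a')=X_aX_{a'}h .$$
The characteristic points are those where $h=0$ and $b=0$. Our convention for brackets is $[X,Y]=DY\,X-DX\,Y$.

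A trajectory $(y,\alpha)$ of (1.1) with $\alpha\in L^2$ is *admissible* if $y$ stays in $\Sigma$. Its length is $\int|\alpha|$. It is a *minimizer* if it minimizes the integral in (1.2) among admissible trajectories with the same endpoints. Optimal trajectories for any terminal cost are minimizers. So are shortest paths with constant speed, for $\ell=0$.

**Assumptions.** Each statement specifies which of the following it requires.

- **(H1)** The vectors $X_i$, $[X_i,X_j]$ span $\mathbb R^n$ at every point of $\Sigma$ (step two).
- **(H2)** For every $a\ne0$, the vectors $X_i$, $[X_a,X_i]$ span $\mathbb R^n$ at every point of $\Sigma$ (the strong bracket generating condition of [22]).
- **(H3)** Every nonconstant admissible curve passes through a point where the $X_i$ span $\mathbb R^n$.

Clearly (H2) implies (H1). The Grushin fields satisfy (H3) for every integer $\nu\geq1$, and (H2) for $\nu=1$. For integer $\nu$, the field $|x_1|^\nu\partial_2$ used in [10] gives the same curves and the same costs as $x_1^\nu\partial_2$.

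**Lemma 1.1.** *Along a minimizer, the speed $|\alpha|$ is Lipschitz continuous, with a constant depending only on the fields and on $\|D_x\ell\|_\infty$. Moreover, $\dot y\neq0$ a.e. on $\{|\alpha|>0\}$.*

*Proof.* Set $s(t)=\int_0^t|\alpha|$ and write $y=\gamma\circ s$, where $\gamma$ is admissible with unit speed. On an interval $E$, replace $s$ by its affine interpolant $\sigma$. Minimality gives
$$\int_E|\dot s-\dot\sigma|^2\le C\int_E|s-\sigma|\le C|E|^{3/2}\Big(\int_E|\dot s-\dot \sigma|^2\Big)^{1/2}.$$
So the mean oscillation of $\dot s$ on $E$ is at most $C|E|$, and Campanato's criterion yields the first claim. The second holds because, by minimality, $\alpha(t)$ is a.e. the control of least norm producing $\dot y(t)$. ∎

**The local frame.** In Sections 2–5 we fix a minimizer and an interior time. After translations, this time is $0$ and $y(0)=0$. We work on $[-d,d]$, with $d$ small and fixed.

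Let $\Phi_t$ be the flow of $X_{\alpha(t)}$, with $\Phi_0=\mathrm{id}$. Set $F_i(t,\cdot)=\Phi_t^*X_i$ and $H(t,\cdot)=h\circ\Phi_t$. These are smooth in space, all their space derivatives are Lipschitz in $t$, and $\partial_tF_i=[F_{\alpha(t)},F_i]$. Let $F$ be the matrix with columns $F_i$. The trajectories with control $\alpha+v$ are the curves $\Phi_t(q(t))$ with
$$\dot q=F(t,q)v .$$
We call $(q,v)$ a *variation*. It is admissible when $H(t,q(t))\ge0$. We denote by $\Delta(q,v)$ its integral cost minus that of $(y,\alpha)$ on the same interval.

We abbreviate
$$F(t)=F(t,0),\qquad K_{a,a'}(t)=[F_a,F_{a'}](t,0),\qquad K_{ij}=K_{e_i,e_j},$$
$$\omega(t)=\nabla_qH(t,0),\qquad f(t)=\nabla_q\,\ell(\Phi_t(q),t)|_{q=0},$$
$$h(t)=h(y(t)),\qquad b(t)=b(y(t))=F(t)^T\omega(t).$$
All these functions are Lipschitz continuous, and $\dot h=b\cdot\alpha$, $\dot b=B(\alpha,\cdot)$.

If $y(0)\in\partial\Sigma$, we set $N=\omega(0)/|\omega(0)|^2$ and take $d$ so small that $\omega\cdot N\ge3/4$ on $[-d,d]$. Otherwise we take $d$ so small that $h>0$ on $[-d,d]$, and $N$ is any nonzero vector.

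For a variation starting from $q(s)=z$, put $\xi(t)=\int_s^tv$, $\rho(t)=\int_s^t|v|$ and
$$w(t)=\int_s^tFv=F(t)\xi(t)-\int_s^tK_{\alpha,\xi}.\tag{1.3}$$
When $|z|+\rho\le1$, Taylor's formula gives
$$|q-z-w|\le C\rho(|z|+\rho),\qquad H(t,q)=h(t)+\omega(t)\cdot q+O(|q|^2),\tag{1.4}$$
$$\Delta(q,v)=\int\Big[\alpha\cdot v+\frac{|v|^2}2+f\cdot q+O(|q|^2)\Big]dt.\tag{1.5}$$
Suppose that, on $[s,s+\tau]$, $\xi$ is a closed loop in the plane of $e_i,e_j$ with signed area $A=\int\xi_i\,d\xi_j$. Expanding one order further, we get
$$q(s+\tau)=z+w(s+\tau)+A\,K_{ij}(s)+O\big(\rho(|z|+\rho\tau+\rho^2)\big).\tag{1.6}$$

## 2 The reachability property and a penalization inequality

We first establish, in step two, the uniform reachability property of [10, Theorem 4.1] with modulus $C\sqrt r$. For groups of step two it also follows from [18]. We then use it to compare the minimizer with trajectories which are not admissible.

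**Lemma 2.1.** *Assume (H1). Any two sufficiently close points $x,x'\in\Sigma$ are joined by an admissible curve of length at most $C|x-x'|^{1/2}$.*

*Proof.* Let $r=|x-x'|$.

*Step 1.* We join $x$ to $x'$ by a trajectory of length at most $C\sqrt r$ along which $h\ge h(x)-Cr$. Write
$$x'-x=X_a(x)+\sum_{i<j}a_{ij}[X_i,X_j](x),$$
with coefficients $O(r)$. Follow $X_a$ for unit time. Then, for each $i<j$, use a control whose primitive $\xi$ describes a square of signed area $a_{ij}$ in the plane of $e_i,e_j$, with a vertex at the origin. We place this square in a quadrant where $b(x)\cdot\xi\ge0$.

The position is always $x+X_\xi(x)+O(r)$, so $h\ge h(x)-Cr$. The endpoint is $x'+O(r^{3/2})$. Iterating from that endpoint and summing the resulting series proves the claim.

*Step 2.* There is a polygonal path $\pi:[0,l]\to\Sigma$ from $x$ to $x'$, parametrized by Euclidean arc length, with $l\le Cr$ and $h(\pi(s))\ge c\min(s,l-s)$. If $h(x)$ exceeds a large multiple of $r$, take the segment. Otherwise move from $x$ and from $x'$ in the direction $\nabla h(x)$, by a large multiple of $r$, and join the two points obtained.

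Subdivide $(0,l)$ by the points $(1-\kappa)^jl/2$ and $l-(1-\kappa)^jl/2$, $j\geq0$. Join the images of consecutive points as in Step 1. For a small fixed $\kappa$, these curves lie in $\Sigma$. Their lengths are bounded by the terms of two geometric series with sum $C\sqrt r$. ∎

The *defect* of a variation on $[-d,d]$ is
$$\mathcal D(q)=|q(-d)|+|q(d)|+\max_t H(t,q(t))^- .$$

**Lemma 2.2.** *Assume (H1). There are $C,\varepsilon_0>0$ such that every variation with $|q(-d)|+\|v\|_2\le\varepsilon_0$ satisfies*
$$\Delta(q,v)\ge-C\sqrt{\mathcal D(q)} .$$

*Proof.* Write $\mathcal D=\mathcal D(q)$. Let $\tilde q$ have the same $v$ and start from $q(-d)+2\mathcal DN$. Then $\tilde q-q=2\mathcal D(N+O(\varepsilon_0))$, so $\tilde q$ is admissible if $\varepsilon_0$ is small. Its cost differs from that of $q$ by $O(\mathcal D)$.

By Lemma 2.1, we can join its endpoints to $y(\pm d)$ with unit speed in time $O(\sqrt{\mathcal D})$. Rescale the whole curve linearly to $[-d,d]$. The kinetic term changes by $O(\sqrt{\mathcal D})$. The curve moves by $O(\sqrt{\mathcal D})$ in $L^1(-d,d)$, so the integral of $\ell$ changes by the same order. The result is an admissible competitor for $y$. ∎

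## 3 A sufficient condition for regularity: the lifting property

In this section we show that the control is $W^{1,2}$ whenever the trajectory can be raised off the boundary, from both sides, at a cost linear in the height.

We call $Z\in\mathbb R^n$ *inward* if $\omega(t)\cdot Z>0$ at every $t\in[-d,d]$ with $h(t)=0$. In particular $N$ is inward.

**Definition 3.1.** Let $s\in(-d,d)$. An inward vector $Z$ is a *left lift* at $s$ if, for small $\varepsilon>0$, there are admissible variations $(q_\varepsilon,v_\varepsilon)$ on $[-d,s]$ with
$$q_\varepsilon(-d)=0,\qquad q_\varepsilon(s)=\varepsilon Z+o(\varepsilon),\qquad \Delta(q_\varepsilon,v_\varepsilon)\le C\varepsilon,\qquad \|v_\varepsilon\|_2\to0 .$$
The lift is *open* if, for some neighborhood $U$ of $Z$, every point of $\varepsilon U$ can be attained exactly as $q_\varepsilon(s)$, with uniform bounds. *Right lifts* are defined on $[s,d]$ by reversing time.

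Continuing with $v=0$, we see that a left lift at $s$ is a left lift at all later times, and that openness is preserved.

**Lemma 3.1.** *Suppose that $|\alpha|>0$ on $[-d,d]$, with $d$ small, and let $s\in(-d,d)$.*

*(a) If (H1) holds and $h(t)>0$ for some $t<s$, every inward vector is an open left lift at $s$.*

*(b) The vector $N$ is an open left lift at $s$ in each of the following cases:*

1. *(H2) holds, $k\ge3$, and $h=0$, $b\neq0$ on a subinterval of $(-d,s)$;*
2. *$F(t)$ has rank $n$ for some $t<s$;*
3. *(H2) holds and $h=0$, $b=0$ on a subinterval of $(-d,s)$;*
4. *(H2) holds, $k=2$, $n=3$, $y(0)$ is characteristic, $[X_1,X_2]h(y(0))>0$, and $\det(\alpha,b)<0$ on a subset of $(-d,s)$ of positive measure.*

*(c) If $y(0)$ is a noncharacteristic boundary point, some inward vector is a left lift at $s$.*

*The symmetric statements hold for right lifts, with $\det(\alpha,b)>0$ in case 4.*

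*Proof.* *Step 1: proof of (a).* Choose $[s_1,s_2]\subset(-d,s)$ on which $h>0$. It suffices to reach every small $z$ at time $s_2$, starting from $q(s_1)=0$, with $\Delta+\|v\|_2^2\le C|z|$.

To each vector $\zeta$ in the list $\pm F_i(s_1)$, $\pm K_{ij}(s_1)$ we assign an interval $[\sigma,\sigma+\tau]$ and a parameter $c_\zeta\ge0$. The intervals are disjoint and lie within $C\tau$ of $s_1$.

For $\zeta=\pm F_i(s_1)$ we use $v=\pm c_\zeta e_i/\tau$. For $\zeta=\pm K_{ij}(s_1)$ we use $v=\sqrt{c_\zeta}\,\dot\xi$, where $\xi$ is the planar loop
$$\xi_i\pm\mathrm i\,\xi_j=\sum_{l=1}^{n+2}\gamma_l\big(e^{2\pi\mathrm i l(t-\sigma)/\tau}-1\big).$$
The real numbers $\gamma_l$ are chosen so that
$$\int F\dot\xi=0,\qquad\int\Big[\alpha\cdot\dot\xi+f\cdot\int_\sigma^tF\dot\xi\Big]dt=0,\qquad \pi\sum_l l\gamma_l^2=1 .$$
This is possible because the first two requirements are $n+1$ homogeneous linear conditions. The loop has area $\pm1$, and $\|\dot\xi\|_1$ is bounded independently of $\tau$.

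Let $c=\sum c_\zeta$. By (1.4)–(1.6), we have $\Delta+\|v\|_2^2\le C_\tau c$ and
$$q(s_2)=\sum_\zeta c_\zeta\,\zeta+O(\tau c)+O(c^{3/2}).$$
By (H1), there are continuous, positively homogeneous functions $c_\zeta(z)\ge0$ with $\sum c_\zeta(z)\zeta=z$. For small $\tau$ and $|z|$, the resulting map $z\mapsto q(s_2)$ is continuous and differs from the identity by at most $|z|/2$. By Brouwer's theorem, the image of each small closed ball centered at $0$ contains the ball of half its radius.

*Step 2: case 1.* Near a point of the arc, choose a smooth orthonormal basis $c_1(x),\dots,c_{k-1}(x)$ of the hyperplane orthogonal to $b(x)$. The fields $Y_j=X_{c_j}$ are tangent to $\partial\Sigma$, and $y$ is one of their trajectories.

We claim that the $Y_j$ and their brackets span the tangent space of $\partial\Sigma$. Let $p$ annihilate them. Subtracting a multiple of $\nabla h$, we may assume that $p$ annihilates every $X_i$. The skew form $p\cdot[X_a,X_{a'}]$ then vanishes on a subspace of dimension $k-1>k/2$, so it is degenerate. By (H2), $p=0$, and the claim follows.

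We apply Step 1 to this system, in a chart of $\partial\Sigma$. At a suitable time $s_2$ of the arc, we reach every small $z$ with $H(s_2,z)=0$ at cost $C|z|$. Next we use $v=\theta\, b(s_2)/\tau$ on $[s_2,s_2+\tau]$.

For small $\tau$, the map $(z,\theta)\mapsto q(s_2+\tau)$ is a local diffeomorphism, and the inverse of its differential at the origin is bounded independently of $\tau$. For $Z$ near $N$ and small $\varepsilon$, the preimage of $\varepsilon Z$ has $|z|\le C\varepsilon$ and $c\varepsilon\le\theta\le C\varepsilon$. Along this last piece,
$$\frac d{dt}H(t,q)\ge c\,\frac\theta\tau-C\varepsilon>0$$
if $\tau$ is small. So the variation is admissible.

*Step 3: cases 2–4, and (c).* Call $v\in L^\infty(-d,s)$ *good* if, for some $c>0$,
$$\omega(t)\cdot\int_{-d}^tFv\ge c\Big(\int_{-d}^t|v|\Big)^2\qquad\text{for all }t\le s .$$
If $y(0)\notin\partial\Sigma$, we call every $v$ good. By (1.4), combinations of finitely many good controls with small nonnegative coefficients are admissible.

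In (c), the constant control $v=b(0)$ is good and $\int Fv$ is inward. This proves (c).

For cases 2–4, it suffices to show that every $Z$ near $N$ is a limit of vectors $\int Fv$ with $v$ good. Indeed, we can then choose $n$ such vectors forming a basis in which $N$ has positive coordinates, and apply the inverse function theorem.

We claim that, at some Lebesgue point $\sigma\in(-d,s)$ of $\alpha$,
$$Z=Z_0+F(\sigma)a_1,\qquad Z_0=-K_{\alpha(\sigma),a_0}(\sigma),$$
where either $a_0=0$, or $\omega(\sigma)\cdot Z_0>0$ and $b\cdot a_0\ge0$ near $\sigma$.

- In case 2 we take $a_0=0$.
- In case 3 the decomposition exists by (H2), and $\omega(\sigma)\cdot Z_0=\omega(\sigma)\cdot Z$ because $b=0$.
- In case 4, since $d$ is small, $\omega\cdot K_{12}>0$ and $Z$ has a positive last coordinate in the basis $F_1,F_2,K_{12}$. We choose $\sigma$ with $\det(\alpha,b)(\sigma)<0$. Since $K_{\alpha,b}=\det(\alpha,b)K_{12}$, we can take for $a_0$ a positive multiple of $b(\sigma)$.

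Let $\varphi$ be the tent function on $[\sigma,\sigma+\tau]$ with integral $1$. Put $v=\dot\varphi\,a_0$ on that interval, $v=a_1/\tau$ on $[\sigma+\tau,\sigma+2\tau]$, and $v=0$ elsewhere.

If $a_0\neq0$ and $\tau$ is small, (1.3) and the Lebesgue property give, on the first interval,
$$\omega(t)\cdot\int_\sigma^tFv\ge c\int_\sigma^t\varphi\ge c_\tau(t-\sigma)^2 .$$
On the second interval, $\int_\sigma^tFv$ starts from $Z_0+o(1)$ and has velocity $(Z-Z_0+o(1))/\tau$, as $\tau\to0$. If $a_0=0$, it starts exactly from $0$. Afterwards it equals $Z+o(1)$. Hence $v$ is good and $\int Fv\to Z$. ∎

**Proposition 3.1.** *Let $s_1<s_2$. Suppose that the same inward vector $Z$ is a left lift at $s_1$ and a right lift at $s_2$, and that one of the two lifts is open. Then there are a finite measure $\mu\ge0$, supported in $\{h=0\}$, and $p\in BV((s_1,s_2);\mathbb R^n)$ such that*
$$\alpha=F^Tp,\qquad dp=f\,dt-\omega\,d\mu\qquad\text{on }(s_1,s_2).\tag{3.1}$$

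*Proof.* By symmetry we may suppose that the right lift is open. For $v\in L^\infty(s_1,s_2)$, set $w(t)=\int_{s_1}^tFv$ and
$$\mathcal L(v)=\int_{s_1}^{s_2}(\alpha\cdot v+f\cdot w),\qquad \mathcal P(v)=|w(s_2)|+\max_{\{h=0\}}(\omega\cdot w)^- ,$$
where the maximum over an empty set is $0$.

Follow the left lift by the control $\varepsilon v$. On $[s_1,s_2]$ this gives $q=\varepsilon(Z+w)+o(\varepsilon)$. If $\mathcal P(v)$ is below a fixed threshold, then for small $\varepsilon$ this variation is admissible and $q(s_2)\in\varepsilon U$. We complete it with the right lift. Minimality gives $\mathcal L(v)\ge-C$, with $C$ independent of $v$. By homogeneity, $-\mathcal L\le C\mathcal P$.

The Hahn–Banach and Riesz theorems now provide $p_2\in\mathbb R^n$ and a finite measure $\mu\ge0$ on $\{h=0\}\cap[s_1,s_2]$ with
$$\mathcal L(v)=p_2\cdot w(s_2)+\int\omega\cdot w\,d\mu .$$
By Fubini's theorem, this is (3.1) with $p(t)=p_2+\int_{[t,s_2]}(\omega\,d\mu-f\,dt)$. ∎

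**Lemma 3.2.** *If (3.1) holds, then $\alpha\in W^{1,2}(s_1,s_2)$ and*
$$\|\dot\alpha\|_2^2\le C\big(1+\|p\|_\infty^2+\mu((s_1,s_2))\big),$$
*with $C$ independent of $s_1,s_2$.*

*Proof.* Differentiating (3.1) gives $d\alpha=\Theta\,dt-b\,d\mu$, where $\Theta_i=p\cdot K_{\alpha,e_i}+F_i\cdot f$. Hence
$$d\dot h=\big(B(\alpha,\alpha)+b\cdot\Theta\big)dt-|b|^2d\mu .$$
At a contact time $h$ has a minimum, so $\dot h$ cannot jump downwards. Therefore $b\,\mu$ has no atoms, $\alpha$ and $\dot h$ are continuous, and $\dot h=0$ on $\{h=0\}$.

By the coarea formula, the derivative of a continuous $BV$ function does not charge any of its level sets. Consequently
$$|b|^2\mu=\big(B(\alpha,\alpha)+b\cdot\Theta\big)\mathbf 1_{\{h=0\}}\,dt .$$
Thus $\mu$ has a density $\dot\mu$ on $\{b\ne0\}$, which is bounded on each set $\{|b|>\delta\}$. Multiplying the last identity by $\dot\mu$, we get
$$\int_{\{|b|>\delta\}}|b|^2\dot\mu^2\le C\mu((s_1,s_2))+\|\Theta\|_2\Big(\int_{\{|b|>\delta\}}|b|^2\dot\mu^2\Big)^{1/2}.$$
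Letting $\delta\to0$ bounds $b\dot\mu$ in $L^2$. ∎

Open lifts need not exist along a boundary arc. Away from characteristic points, we can use tangential variations instead.

Suppose that $y(0)$ is not characteristic. If $y(0)\in\partial\Sigma$, let $c_j(x)$ be a smooth local orthonormal basis of the hyperplane orthogonal to $b(x)$. Otherwise let $c_j=e_j$. Set $Y_j=X_{c_j}$ and $\beta_j=c_j(y)\cdot\alpha$. In the next lemma the speed is allowed to vanish.

**Lemma 3.3.** *Assume (H1) and that $y(0)$ is not characteristic.*

*(i) Each $\beta_j$ belongs to $W^{1,2}(-d,d)$.*

*(ii) Let $x_\varepsilon=e^{\varepsilon Y_j}(y(0))$, with $\varepsilon$ of either sign. The least cost of joining $x_\varepsilon$ to $y(d)$ admissibly on $[0,d]$ exceeds the cost of $y$ on that interval by at most $-\varepsilon\beta_j(0)+o(\varepsilon)$. For joining $y(-d)$ to $x_\varepsilon$ on $[-d,0]$, the excess is at most $\varepsilon\beta_j(0)+o(\varepsilon)$.*

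*Proof.* In the boundary case, consider the system
$$\dot x=\sum_j(\beta_j+v_j)Y_j(x)+\dot h(t)\,\frac{X_{b(x)}(x)}{|b(x)|^2}.$$
In the interior case, omit the last term. For $v=0$, the curve $y$ is a solution. In the boundary case $h(x(t))-h(t)$ is constant along solutions, so all the curves used below are admissible.

The running cost is $\frac12|\beta+v|^2$ plus a potential which is $C^{1,1}$ in $x$, uniformly in $t$. In this proof, $F$ and $q$ refer to the local frame of this system.

(i) Let $\varphi\in C_c^\infty(-d,d)$. The vector $\int F_j\dot\varphi$ has norm at most $C\|\varphi\|_1$ and lies in the range of $v\mapsto\int Fv$. This range is finite dimensional. So there is $v'$ with $\|v'\|_\infty\le C\|\varphi\|_1$ such that $v=\dot\varphi e_j+v'$ satisfies $\int Fv=0$. We have
$$w(t)=\int_{-d}^tFv=\varphi F_j+w',\qquad w'(-d)=0,\qquad|\dot w'|\le C(|\varphi|+\|\varphi\|_1).$$
For the control $\varepsilon v$, the endpoint is
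$$q(d)=\varepsilon^2\int\sum_iv_i\,D_qF_i(t,0)\,w\,dt+O(\varepsilon^3).$$
The terms containing $\dot\varphi$ are $\int\varphi\dot\varphi\,D_qF_j\,F_j$ and $\int\dot\varphi\,D_qF_j\,w'$. Integrating them by parts, we find that the whole integral is $O(\|\varphi\|_2^2)$.

The cost changes by $\varepsilon\big(\int\beta_j\dot\varphi+O(\|\varphi\|_1)\big)+O(\varepsilon^2)$. Lemma 2.2, applied with both signs of $\varepsilon$, gives $|\int\beta_j\dot\varphi|\le C\|\varphi\|_2$.

(ii) Repeat the computation on $[0,d]$ with $\varphi=(1-t/\tau)^+$, starting from
$$x_\varepsilon=\varepsilon F_j(0)+\tfrac12\varepsilon^2D_qF_j(0,0)F_j(0)+O(\varepsilon^3).$$
The vector $F_j(0)$ lies in the range of $v\mapsto\int_0^dFv$, because this range is closed. The two terms of $x_\varepsilon$ cancel the boundary terms at $t=0$ in the integrations by parts. Hence $|q(d)|\le C\varepsilon^2\|\varphi\|_2^2+O(|\varepsilon|^3)$.

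We correct the right endpoint by Lemma 2.1 and rescale time, as in Lemma 2.2. The excess cost is at most $\varepsilon\int\beta_j\dot\varphi+C|\varepsilon|\|\varphi\|_2+o(\varepsilon)$. As $\tau\to0$, we have $\int\beta_j\dot\varphi\to-\beta_j(0)$ and $\|\varphi\|_2\to0$. The second assertion follows by reversing time. ∎

## 4 Absence of corners in step two

We write $\bar\alpha_E$ for the mean of $\alpha$ on an interval $E$.

**Theorem 4.1.** *Assume (H1). Let $(y,\alpha)$ be a minimizer and let $t_0\in(0,T)$.*

*(i) With $E_r=[t_0-r,t_0+r]$,*
$$\lim_{r\to0}\frac1r\int_{E_r}|\alpha-\bar\alpha_{E_r}|^2\,dt=0.\tag{4.1}$$
*In particular, every limit as $r\to0$ of the curves $s\mapsto(y(t_0+rs)-y(t_0))/r$ is linear, and $y$ has no corner at $t_0$.*

*(ii) If the speed at $t_0$ is positive, then $\alpha$ is $W^{1,2}$ near $t_0$, except possibly when the following three conditions all hold:*

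- *$y(t_0)$ is characteristic;*
- *$B(a,a)=0$ at $y(t_0)$ for some $a\neq0$;*
- *$y$ stays in $\partial\Sigma$ on a one-sided neighborhood of $t_0$.*

Cutting a corner at scale $r$ saves a cost of order $r$ and creates a defect of order $r^2$. By Lemma 2.2, this defect also costs an amount of order $r$, so we need a cheaper way to remove it.

The next lemma produces a displacement $r^2Z$ within a single dyadic interval, at a cost which is superlinear in $|Z|$. It relies on the bound $|b(t)|\le C|t|$, which holds when $y(0)$ is characteristic.

**Lemma 4.1.** *Assume (H1) and that $y(0)$ is characteristic. There is a constant $C$ with the following property. Let $E$ be $[R,2R]$ or $[-2R,-R]$, with $2R\le d$, and let $|Z|\le\vartheta\le1$. For small $r>0$ there are controls $v_r$ on $E$, with $\|v_r\|_2\to0$, such that the variation starting from any $z=O(r^2)$ satisfies, as $r\to0$:*

*(a) its final value differs from $z+r^2Z$ by at most $CR\vartheta r^2+o(r^2)$;*

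*(b) $H(t,q(t))\ge\omega(t)\cdot z-C\vartheta r^2-o(r^2)$ on $E$;*

*(c) $\Delta(q,v_r)\le C|Z|^{3/2}\vartheta^{-1}r+o(r)$.*

*Proof.* Write $Z=F(0)a+\sum_{i<j}a_{ij}K_{ij}(0)$, with coefficients $O(|Z|)$. Divide $E$ into equal parts, one for each term, and treat the terms separately. We still denote each part by $E$.

For the first term, take $v=r^2a/|E|$. It remains to treat $Z=\pm AK_{ij}(0)$, with $0<A\le C\vartheta$.

*Step 1: choice of a time.* We claim that there are a Lebesgue point $s$ of $\alpha$ in the interior of $E$, and a smooth scalar function $\psi$ compactly supported in that interior, such that
$$|\psi|\le C/R,\qquad\Big|\int\psi\alpha-\alpha(s)\Big|\le R.\tag{4.2}$$
On the span of the essential range of $\alpha|_E$, consider the norm $\theta\mapsto|E|^{-1}\int_E|\theta\cdot\alpha|$. Its dual unit ball is
$$\mathcal Z=\Big\{|E|^{-1}\int_E\chi\alpha:\ |\chi|\le1\Big\}.$$
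By Auerbach's lemma, there is a basis $z_l\in\mathcal Z$ whose dual basis $\theta_l$ consists of unit vectors. Then $\alpha=\sum_l(\theta_l\cdot\alpha)z_l$, and the mean of $\sum_l|\theta_l\cdot\alpha|$ is at most $k$. So $\alpha(s)\in k\mathcal Z$ for $s$ in a set of positive measure. Approximating the corresponding weight in $L^1$ by smooth functions gives (4.2).

*Step 2: the control.* Let $\gamma:[0,1]\to\mathbb R^k$ describe, with constant speed, a unit square in the plane of $e_i,e_j$. We require that it start and end at $0$, have area $\pm1$, and satisfy $b(s)\cdot\gamma\ge0$. Extend it by zero and let $\bar\gamma=\int_0^1\gamma$. Set
$$\varrho=r\sqrt A,\qquad\tau=\frac{\vartheta r}{\sqrt A},\qquad \xi(t)=\varrho\,\gamma\Big(\frac{t-s}\tau\Big)-\vartheta r^2\psi(t)\bar\gamma,\qquad v_r=\dot\xi .$$
Note that $\varrho\tau=\vartheta r^2$. The first term of $\xi$ is a loop on the admissible side. The second is a wide, shallow correction which cancels the first-order effect of the loop.

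*Step 3: the estimates.* By (1.3), the Lebesgue property and (4.2),
$$\int_EFv_r=-\vartheta r^2\Big[K_{\alpha(s),\bar\gamma}(s)-\int\psi(t)K_{\alpha(t),\bar\gamma}(t)\,dt\Big]+o(r^2)=O(R\vartheta r^2)+o(r^2).$$
By (1.6), the loop adds $\pm\varrho^2K_{ij}(s)=r^2Z+O(R\vartheta r^2)$. The derivative of the wide correction is $O(r^2)$, so all the other nonlinear terms are $O(r^3)$. This proves (a).

We have $\int|\xi|\le C\vartheta r^2$ and $\varrho^2\le C\vartheta r^2$. Hence (1.3) and (1.4) give
$$H(t,q)\ge\omega(t)\cdot z+b(t)\cdot\xi(t)-C\vartheta r^2-o(r^2).$$
The loop contributes at least $-C\tau\varrho$ to $b\cdot\xi$, because $b(s)\cdot\gamma\ge0$ and $b$ is Lipschitz continuous. The correction contributes at least $-C\vartheta r^2$, because $|b|\le CR$ and $|\psi|\le C/R$. This proves (b).

Since the loop is closed and $s$ is a Lebesgue point, $\int\alpha\cdot v_r=o(r)$. Moreover $\int|q|=O(r^2)$, and
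$$\|v_r\|_2^2\le C\varrho^2/\tau+o(r)=CA^{3/2}\vartheta^{-1}r+o(r).$$
Now (c) follows from (1.5). ∎

*Proof of Theorem 4.1.* Take $t_0=0$. If the speed vanishes at $0$, then (4.1) follows from Lemma 1.1. So we assume that $|\alpha|>0$ on $[-d,d]$.

*Step 1: $y(0)$ is not characteristic.* We show that $\alpha$ is $W^{1,2}$ near $0$, which also gives (4.1).

If $y(0)$ is an interior point, Lemma 3.1-(a) provides open lifts on both sides. If $y(0)\in\partial\Sigma$ and $h$ is positive somewhere, we use Lemma 3.1-(a) on that side and Lemma 3.1-(c) on the other. In both cases, Proposition 3.1 and Lemma 3.2 apply. If $h\equiv0$ on $[-d,d]$, then $\alpha=\sum\beta_jc_j(y)$, and Lemma 3.3-(i) applies.

*Step 2: proof of (4.1) at a characteristic point.* Suppose that, for some $\kappa>0$ and along a sequence $r\to0$,
$$\int_{E_r}|\alpha-\bar\alpha_{E_r}|^2\ge2\kappa r .$$
On $E_r$ we use $v=\bar\alpha_{E_r}-\alpha$, starting from some $z=O(r^2)$. By (1.5), this piece has $\Delta\le-\kappa r+O(r^2)$.

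We have $\int v=0$ and $|b|\le Cr$ on $E_r$. By (1.3) and (1.4),
$$H(t,q)\ge\omega(t)\cdot z-C_0r^2\quad\text{on }E_r,\qquad q(r)=z+r^2Z_r+O(r^3),$$
where $C_0$ and the bounded vectors $Z_r$ do not depend on $z$. Along a subsequence, $Z_r\to Z_*$. Set $M=C_0+1+|\omega(0)\cdot Z_*|$.

Fix a small $\vartheta>0$, and then a large integer $n_0$. Choose $n_0$ disjoint intervals of the form $[-2R,-R]$ in $[-\vartheta,0)$, and take their reflections in $(0,\vartheta]$. Start from $q(-d)=0$ and use the following controls:

- on each left interval, that of Lemma 4.1 with $Z=MN/n_0$;
- on $E_r$, the control above;
- on each right interval, that of Lemma 4.1 with $Z=-(MN+Z_*)/n_0$;
- $v=0$ elsewhere.

For small $r$, all these intervals are disjoint. The constants below are independent of $\vartheta$ and $n_0$.

The numbers $R$ have sum at most $2\vartheta$. So, between the intervals, $q/r^2$ stays within $C\vartheta+o(1)$ of the segment $[0,MN]$ on the left, and of the segment $[0,MN+Z_*]$ on the right. After the last interval, $|q|\le C\vartheta r^2+o(r^2)$.

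The linear form $\omega(0)$ is nonnegative on both segments, and $|\omega(t)-\omega(0)|\le C\vartheta$ for $|t|\le\vartheta$. By Lemma 4.1 and the choice of $M$,
$$\mathcal D(q)\le C\vartheta r^2+o(r^2),\qquad \Delta(q,v)\le-\kappa r+\frac{Cr}{\vartheta\sqrt{n_0}}+o(r).$$
We apply Lemma 2.2, divide by $r$ and let $r\to0$. This gives
$$\kappa\le C\sqrt\vartheta+\frac C{\vartheta\sqrt{n_0}} .$$
Letting $n_0\to\infty$ and then $\vartheta\to0$, we reach a contradiction.

*Step 3: proof of (ii) at a characteristic point.* If $h$ is positive somewhere on each side of $0$, we conclude by Lemma 3.1-(a), Proposition 3.1 and Lemma 3.2.

Otherwise $h\equiv0$ on one side. By (4.1), along some sequence $r\to0$, the functions $\alpha(r\,\cdot)$ converge in $L^2(-1,1)$ to a constant $a\neq0$. Since $\dot b=B(\alpha,\cdot)$ and $\dot h=b\cdot\alpha$, we get $h(rs)/r^2\to B(a,a)s^2/2$. Hence $B(a,a)=0$, and the three conditions hold. ∎

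**Corollary 4.1.** *Assume (H1), and that the quadratic form $B(a,a)$ is definite at every characteristic point. Then the control of every minimizer is continuous in $(0,T)$, and $W^{1,2}$ near each interior time of positive speed.*

*This applies to every Carnot group of step two, in exponential coordinates, if the Euclidean second fundamental form of $\partial\Sigma$ is definite at the characteristic points.*

*Proof.* The first part follows from Theorem 4.1-(ii) and Lemma 1.1. In a Carnot group of step two, the integral curves of $X_a$ are straight lines with constant velocity. So $B(a,a)=D^2h(X_a,X_a)$, and for $a\neq0$ the vector $X_a$ is a nonzero tangent vector at each characteristic point. ∎

## 5 Optimal regularity

In this section we obtain $W^{1,2}$ regularity at every characteristic point, however degenerate the boundary may be there.

**Theorem 5.1.** *Assume (H2) or (H3), and let $(y,\alpha)$ be a minimizer. Then $\alpha$ is continuous in $(0,T)$, and it is $W^{1,2}$ near each $t_0\in(0,T)$ with $\alpha(t_0)\neq0$. In particular, shortest paths with constant speed belong to $W^{2,2}_{\rm loc}(0,T)\subset C^{1,1/2}_{\rm loc}(0,T)$.*

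We shall use the following form of the center-stable manifold theorem; see [13] and [20, Theorem III.7]. Let a smooth planar vector field have a zero with eigenvalues $\sigma_1\le0<\sigma_2$. Then the field is tangent to a $C^4$ curve through that zero, whose tangent line there is the eigenspace of $\sigma_1$. This curve contains every point whose forward orbit remains in a sufficiently small neighborhood of the zero.

*Proof.* By Lemma 1.1, it suffices to prove that $\alpha$ is $W^{1,2}$ near $0$ when $|\alpha|>0$ on $[-d,d]$. By Proposition 3.1 and Lemma 3.2, this holds as soon as $N$ is an open left lift at some negative time and an open right lift at some positive time.

*Step 1: reduction to dimension three.* Under (H3), case 2 of Lemma 3.1-(b) applies on both sides. So assume (H2). By Theorem 4.1, we may suppose that $y(0)$ is characteristic.

If $k\ge3$, then on each side either Lemma 3.1-(a) applies, or case 1 or case 3 of Lemma 3.1-(b) does.

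If $k=1$ or $n=1$, then $F$ has rank $n$ everywhere, and case 2 applies.

If $k=n=2$, then
$$\frac d{dt}\det(F_1,F_2)=\det(F\alpha,K_{12}).$$
By (H2) and Lemma 1.1, this derivative is nonzero at almost every time when $F$ is singular. So $F$ cannot be singular on a whole interval, and case 2 applies on both sides.

The only remaining case is $k=2$, $n=3$. Exchanging the fields if necessary, we suppose that $[X_1,X_2]h(y(0))>0$.

*Step 2: rigid sides.* Call the left side *rigid* if $h=0$ and $\det(\alpha,b)\ge0$ a.e. on $(-d,0)$. Call the right side rigid if $h=0$ and $\det(\alpha,b)\le0$ a.e. on $(0,d)$. By Lemma 3.1, a side which is not rigid provides the required open lift. Reversing time if necessary, we may therefore assume that the left side is rigid.

The field $W=b_2X_1-b_1X_2$ is tangent to $\partial\Sigma$, and its zeros there are the characteristic points. In the basis $X_1,X_2$ of the tangent plane, its linearization at $y(0)$ is
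$$a\mapsto\big(B(a,e_2),-B(a,e_1)\big).$$
The trace of this map is $[X_1,X_2]h>0$.

On each component of $\{b\ne0\}\cap(-d,0)$, the curve $y$ follows an orbit of $W$ forward until it reaches a zero of $W$. So the forward orbit of each point of $y([-d,0])$ remains in $y([-d,0])$. Since $d$ is small and $y$ is not constant, $y(0)$ is not a source. Hence the eigenvalues are real, with $\sigma_1\le0<\sigma_2$, and $y([-d,0])$ lies in the center-stable curve $S$. In the same way, a rigid right side lies in $S$.

The tangent to $S$ always belongs to the span of $X_1,X_2$. Where $W\ne0$, it is parallel to $W$. Where $W=0$, the whole tangent plane of $\partial\Sigma$ is that span.

Parametrize $S$ by length. On an interval where $y$ lies in $S$, its parameter minimizes an unconstrained scalar problem, so it has bounded second derivative. Therefore $\alpha$ is Lipschitz continuous on $[-d,0]$, and $a:=\alpha(0^-)$ is an eigenvector for $\sigma_1$. If the right side is also rigid, $\alpha$ is Lipschitz continuous on $[-d,d]$ and the proof is complete.

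From now on, $N$ is an open right lift at some $s_2>0$, with neighborhood $U$.

*Step 3: $\alpha$ is continuous near $0$.* By (H2), there are Lipschitz functions $a_0,a_1$ on $[-d,0]$ with $N=Fa_1-K_{\alpha,a_0}$.

For small $\varrho>0$, let $0\le\chi\le1$ be a smooth cutoff supported in $(-d,-\varrho)$, equal to $1$ on $[-d/2,-2\varrho]$, with $|t\dot\chi|\le C$. For $\gamma\in(0,1)$ set
$$\phi(t)=\exp\Big(-\gamma\int_t^0\frac{\chi(s)}{|s|}ds\Big),\qquad \xi=\dot\phi\,a_0,\qquad v=\dot\xi+\dot\phi\,a_1,\qquad w=\phi N+F\xi .$$
Then $\dot w=Fv$. Moreover,
$$|w(-d)|\le C\varrho^\gamma,\qquad w(-\varrho)=N,\qquad\|v\|_1\le C\varrho^{-1},\qquad\|v\|_2^2\le C\varrho^{-3}.$$
Since $|b|\le C|t|$, we have $\omega\cdot w\ge(\frac34-C\gamma)\phi$. We fix $\gamma$ so small that this is nonnegative.

Let $E\subset[-r,s_2]$ be an interval of small length $r$. Put $\varrho=\sqrt r$ and $\delta=Mr^2$, with $M$ large. Start from $\delta w(-d)$ and use the control $\delta v$ up to time $-\varrho$. By (1.4) and (1.5), this piece satisfies
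$$H\ge-Cr^3,\qquad\Delta\le Cr^{3/2},\qquad q(-\varrho)=\delta N+O(r^3).$$

From then until time $s_2$, leave $\alpha$ unchanged, except on $E$, where we replace it by $\bar\alpha_E$. This changes $q$ by at most $C_0r^2$ between the ends of $E$, with $C_0$ independent of $M$. On $E$ the control is constant, so $t\mapsto H(t,q(t))$ has second derivative bounded independently of $M$. For large $M$, therefore, $H\ge0$ on $[-\varrho,s_2]$ and $q(s_2)\in\delta U$.

We finish with the right lift. The defect is at most $Cr^{2+\gamma/2}$, so Lemma 2.2 gives
$$\int_E|\alpha-\bar\alpha_E|^2\le Cr^{1+\gamma/4}.$$
By Step 2, the same bound holds for $E\subset[-d,0]$. By Campanato's criterion, $\alpha$ is continuous near $0$, with $\alpha(0)=a$.

It remains to prove that $\alpha$ is $W^{1,2}$ on a right neighborhood of $0$. We distinguish two cases.

*Step 4: $h\equiv0$ on a right neighborhood of $0$.* Choose coordinates $(x,z)$ on $\partial\Sigma$ in which $S=\{z=0\}$. Then $W$ is a positive multiple of $A(x,z)\partial_x+z\partial_z$, where $A\in C^2$ and $\partial_xA(0,0)=\sigma_1/\sigma_2\le0$.

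By Step 3, the right side of $y$ is the graph of a $C^1$ function $\psi$ on some $[0,\bar x]$, with $\psi(0)=\psi'(0)=0$. It is tangent to $W$ wherever $W\neq0$. So
$$\Gamma\psi'=\psi,\qquad\text{where }\Gamma(x)=A(x,\psi(x)).$$
For small $\bar x$, we have $\Gamma'\le1/4$.

On a component of $\{\psi\ne0\}$, neither $\Gamma$ nor $\psi'$ vanishes, and $\psi$ vanishes at the left end. Hence $|\psi|$ is increasing, $\Gamma>0$, and the component extends to $\bar x$. On this component,
$$\psi''=\frac{\psi\,(1-\Gamma')}{\Gamma^2},\qquad\Big(\log\frac{|\psi|}{\Gamma^2}\Big)'=\frac{1-2\Gamma'}\Gamma>0 .$$
So $|\psi|/\Gamma^2$ is bounded by its value at $\bar x$, and $\psi\in C^{1,1}$. Since the speed is Lipschitz continuous, so is $\alpha$.

*Step 5: times with $h>0$ accumulate at $0^+$.* By Lemma 3.1-(a) and Proposition 3.1, relation (3.1) holds on $(s,s_2)$ for every $s\in(0,s_2)$. Write $\alpha^\perp=(-\alpha_2,\alpha_1)$. On $\{h>0\}$ we have
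$$\dot\alpha=\lambda\alpha^\perp+F^Tf,\qquad\lambda=p\cdot K_{12}.$$
So on this set $\lambda$ and $p$ are determined by $\alpha$, and $|p|+|\dot\lambda|\le C(1+|\lambda|)$.

It suffices to find times $t_j\downarrow0$ with $h(t_j)>0$ and $\lambda(t_j)$ bounded. Indeed, multiply the equation for $p$ by $N$ and integrate over $(t_j,t_1)$. This bounds $\mu((t_j,t_1))$, and hence $p$ on $(t_j,t_1)$, independently of $j$. Lemma 3.2 then gives $\alpha\in W^{1,2}(0,t_1)$.

If $h>0$ on some interval $(0,d')$, such times exist because $\dot p=f$ there. Otherwise there is a sequence of components $E_j$ of $\{h>0\}$ tending to $0$, with $h=\dot h=0$ at their ends. Suppose, by contradiction, that $\min_{E_j}|\lambda|\to\infty$.

The maximum and the minimum of $|\lambda|$ on $E_j$ are comparable. The direction of $\alpha$ turns with angular velocity $\lambda+O(1)$, while $\alpha$ is continuous and nonzero at $0$. Hence $|E_j|\max_{E_j}|\lambda|\to0$.

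On $E_j$ we have $\ddot h=B(\alpha,\alpha)+\lambda\,b\cdot\alpha^\perp+b\cdot F^Tf$. Differentiating once more,
$$\dddot h+\lambda^2\dot h=\lambda\big[2B(\alpha,\alpha^\perp)+B(\alpha^\perp,\alpha)\big]+O(1+|\lambda||b|).$$
Since $a$ is an eigenvector for $\sigma_1$, we have $B(a,a^\perp)=\sigma_1|a|^2$ at $y(0)$. The formula for the trace then gives $B(a^\perp,a)=-\sigma_2|a|^2$. So the bracket tends to $(2\sigma_1-\sigma_2)|a|^2<0$.

For large $j$, it follows that $\dddot h+\lambda^2\dot h$ has constant sign on $E_j$. The operator $\partial_t^2+\lambda^2$ satisfies the maximum principle on intervals shorter than $\pi/\max|\lambda|$. Hence $\dot h$ has constant sign on $E_j$. This is impossible, because $h$ is positive in $E_j$ and vanishes at both ends. ∎

## 6 Examples and counterexamples

This section shows that the exponent in Theorem 5.1 and the step in Theorem 4.1 cannot be improved, and that Theorem 5.1 does not extend to the endpoints. In each example we describe $\Sigma$ in the relevant region. Elsewhere it is completed arbitrarily to a compact set with smooth boundary.

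**Example 6.1 (the exponent $1/2$ is optimal).** Let $X_1=\partial_1+x_2\partial_3$, $X_2=\partial_2$ and $\ell=0$. We construct smooth functions $\beta$ and $Q$ such that, for
$$h=x_3+\beta(x_1)x_2-Q(x_1),$$
some shortest path is not $C^{1,\gamma}$ near an interior time for any $\gamma>1/2$. The path has the form $x\mapsto(x,\zeta'(x),\zeta(x))$.

*The curve.* For large $j$ set
$$r_j=2^{-j},\qquad a_j=2^{-j^2},\qquad\varrho_j=2^{-j^3},\qquad I_j=[r_j,r_j+\varrho_j^2],\qquad U_j=[\tfrac23r_j,\tfrac32r_j].$$
Let $\chi_j(x)=\chi(2^jx)$ be a smooth dyadic partition of unity, with $\chi_j$ supported in $U_j$. Then $\chi_j=1$ near $I_j$. The function $\beta=\sum\varrho_j\chi_j$ is smooth and flat at $0$.

Write $\kappa=\zeta''$ and $s=\kappa/\sqrt{1+\kappa^2}$. Put $\zeta=M=0$ for $x\le0$. For small $x>0$, define $(\kappa,M)$ by
$$s'=M,\quad M'=0\qquad\text{outside }\textstyle\bigcup_jI_j,$$
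$$\kappa'=-\frac{a_j}{\varrho_j}e^{-(x-r_j)/\varrho_j},\quad M'=\frac{M-s'}{\varrho_j}\qquad\text{on }I_j .$$
This is a Carathéodory system with integrable Lipschitz bounds, because $\sum(\varrho_j+a_j)<\infty$. The function $M$ is nondecreasing, and $s'=M-\beta M'$ a.e. By Gronwall's lemma, on $U_j$,
$$0\le M\le Ca_j,\qquad|\zeta|+|\zeta'|+|\kappa|=o(a_j).$$

*The constraint.* The function $\Psi=\zeta+\beta\zeta'$ is $C^{1,1}$ on $U_j$. On $I_j$, its second derivative $\kappa+\varrho_j\kappa'$ is the constant $\kappa(r_j)-a_j$. On $U_j\setminus I_j$ we have $\Psi''=o(a_j)$.

Let $Q_j$ be the quadratic polynomial which equals $\Psi$ on $I_j$. Then $\Psi-Q_j$ is convex on $U_j$, and hence nonnegative there. The coefficients of $Q_j$ are $O(a_j)$, so $Q=\sum\chi_jQ_j$ is smooth. Near $0$ we have $Q\le\Psi$, with equality on each $I_j$. Thus the curve is admissible, and $\mu=M'dx$ is supported in its contact set.

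*Minimality.* Parametrize the curve by length, so that $\alpha=(\sqrt{1-s^2},s)$. Put
$$P=\big(\sqrt{1-s^2}+M\zeta',\ s,\ -M\big).$$
Then $P\cdot X_i=\alpha_i$. On $I_j$ we have $\partial_1h+\beta\kappa+\zeta'=0$, and a direct computation gives
$$P'=-(0,P_3,0)-M'\nabla h .$$
This is (3.1) for $p=D\Phi_t(0)^TP$.

Let $(q,v)$ be an admissible variation on $[-d,d]$ with $q(\pm d)=0$ and $\Delta\le0$. Then $\|v\|_1\le Cd$. By (3.1) and (1.4),
$$\int\alpha\cdot v=p(d)\cdot w(d)+\int\omega\cdot w\,d\mu\ge-C\|v\|_1^2 .$$
So $\Delta\ge(\frac12-Cd)\|v\|_2^2$. For small $d$ this forces $v=0$. Hence the curve is the unique shortest path between $y(-d)$ and $y(d)$.

*Regularity.* Across $I_j$, the component $\dot y_2=s$ changes by $(1+o(1))a_j\varrho_j$ in time $(1+o(1))\varrho_j^2$. For every $\gamma>1/2$, the quotient $a_j\varrho_j^{1-2\gamma}$ tends to infinity. So $y$ is not $C^{1,\gamma}$ near $t=0$. Consequently it is not $W^{2,p}$ there for any $p>2$.

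**Example 6.2 (a corner in step three).** Let
$$X_1=\partial_1-x_1x_2\partial_3,\qquad X_2=\partial_2 .$$
Then $[X_1,X_2]=x_1\partial_3$ and $[X_1,[X_1,X_2]]=\partial_3$. Let $\Sigma$ coincide with $\{x_3\ge x_1x_2\}$ in the unit ball, and let $R=1/30$. Let $\bar y$ run along the axes from $(R,0,0)$ to the origin, and then to $(0,R,0)$.

We claim that an admissible curve $y$ starting from $(R,0,0)$, with length $\mathcal L\le4R$ and endpoint $x$ in $\{x_2\ge x_1\}$, satisfies
$$\mathcal L\ge R+x_2.\tag{6.1}$$
In particular, $\bar y$ is a shortest path.

Let $t_1$ be the first time at which $y_1=y_2$, and let $\varepsilon$ be this common value. Set $e=\int_0^{t_1}(|\alpha|+\alpha_1)$. The length up to $t_1$ is $R-\varepsilon+e$, and the remaining length is at least $x_2-\varepsilon$. So we must prove that $e\ge2\varepsilon$.

This is clear if $\varepsilon\le0$. It is also clear if $y_1$ vanishes before $t_1$, because $e\ge2\int_0^{t_1}\alpha_1^+$. We may therefore assume that $\varepsilon>0$ and $0<y_1\le5R$ on $[0,t_1]$.

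Let $t\le t_1$ be such that $y_2(t)\ge0$. Then
$$y_3(t)=\int_0^ty_1y_2^-\dot y_1-\int_0^ty_1y_2^+\dot y_1 .$$
On the set where $y_1$ equals its running minimum, $\dot y_1\le0$ a.e., so the first integrand is nonpositive. The rest of $[0,t]$ is a union of intervals. On each of them, either $y_1$ has equal values at the two ends, or the interval ends at $t$ and $y_1$ has nonnegative increment.

In both cases, the length $l$ of the corresponding arc is at most the integral of $|\alpha|+\alpha_1$ over that interval. Also, we can subtract from $y_2^-$ its value at the right end without changing the first integral. So the interval contributes at most $5Rl^2$, and the first integral is at most $5Re^2$.

Let $M=\max\{y_3(t):t\le t_1,\ y_2(t)\ge0\}$. The constraint gives $y_1y_2^+\le M$, so the second term is at most $4RM$. Hence
$$\varepsilon^2\le M\le\frac{5R}{1-4R}\,e^2\le\frac{e^2}4,$$
which proves (6.1).

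The corner also occurs with a free endpoint. Take $T=1$, $\ell=0$ and $g(x)=-2Rx_2+\psi(x_1-x_2)$, where $\psi\ge0$ is smooth, $\psi(-R)=0$ and $\psi\ge1$ on $[0,\infty)$. With constant speed, $\bar y$ has cost $0$. A trajectory with negative cost would have $\mathcal L\le4R$ and would end in $\{x_2\ge x_1\}$. By (6.1), its cost would then be at least $\frac12(\mathcal L-2R)^2\ge0$. So $\bar y$ is optimal.

**Example 6.3 (the endpoints).** Take the fields of Example 6.1, and let $\Sigma=\{x_3\ge x_1^2+x_2^2\}$ near the origin. Suppose that a trajectory leaves the origin with a continuous control and $\alpha(0)=a\neq0$. Then
$$y_3=\tfrac12a_1a_2t^2+o(t^2),\qquad y_1^2+y_2^2=|a|^2t^2+o(t^2),$$
so the trajectory exits $\Sigma$. Shortest paths from the origin to nearby points exist, by Lemma 2.1 and compactness. When parametrized by length, none of them is $C^1$ up to $t=0$.

## 7 A class of mean field games

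We now apply the previous results to mean field games [15], in the Lagrangian formulation of [5, 10].

### 7.1 Setting and notation

We endow $\mathcal P(\Sigma)$ with the Kantorovich–Rubinstein distance and fix $m_0\in\mathcal P(\Sigma)$.

**Assumptions.** The fields satisfy (H1). The costs $L[m](x,t)$ and $G[m](x)$ are bounded and continuous in all their arguments. The gradient $D_xL$ is bounded and Lipschitz continuous in $(m,x,t)$.

Let $\eta$ be a probability measure on $C([0,T];\Sigma)$, and let $m(t)$ be its image under evaluation at time $t$. We call $\eta$ a *relaxed equilibrium* if $m(0)=m_0$ and every curve in its support is optimal for (1.2), given its initial point, with
$$\ell(x,t)=L[m(t)](x,t),\qquad g=G[m(T)] .$$
We denote by $u$ the corresponding value function, and we set
$$\mathcal Q=\{(x,t):0<t<T,\ x\in\operatorname{supp}m(t)\}.$$

**Remark 7.1.** The existence of relaxed equilibria is obtained in [5, 10] from the closed graph property. In [10] this is deduced from the reachability property, which Lemma 2.1 provides under (H1). The theorem below concerns every equilibrium, however it is constructed.

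At a noncharacteristic point, let $c_j$ and $Y_j$ be as in Lemma 3.3. We define the tangential horizontal gradient by
$$D_X^\tau u(x,t)=\sum_j\frac d{d\varepsilon}u\big(e^{\varepsilon Y_j}(x),t\big)\Big|_{\varepsilon=0}\,c_j(x).$$
In the interior of $\Sigma$, this is $(X_1u,\dots,X_ku)$.

### 7.2 The MFG system

**Theorem 7.1.** *Under the assumptions of Section 7.1, every relaxed equilibrium has the following properties.*

*(i) The map $t\mapsto m(t)$ is Lipschitz continuous.*

*(ii) At every $(x,t)\in\mathcal Q$ with $x$ not characteristic, $\partial_tu$ and $D^\tau_Xu$ exist, and*
$$-\partial_tu+\tfrac12|D_X^\tau u|^2=L[m(t)](x,t).$$

*(iii) There is a bounded Borel map $V:\mathcal Q\to\mathbb R^k$, equal to $-D_X^\tau u$ at noncharacteristic points, such that every trajectory in the support of $\eta$ satisfies $\alpha(t)=V(y(t),t)$ for a.e. $t$. Consequently*
$$\partial_tm+\operatorname{div}\Big(m\sum_iV_iX_i\Big)=0\qquad\text{in }\mathcal D'(\mathbb R^n\times(0,T)).$$
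*Under (H2), or under the hypothesis of Corollary 4.1, the feedback law holds at every $t\in(0,T)$.*

*Proof.* (i) Comparison with the null control bounds the optimal controls in $L^2$. The proof of Lemma 1.1 uses only the bound on $D_x\ell$, so these controls are uniformly bounded in $L^\infty$. Hence $m$ is Lipschitz continuous, and $\ell$ satisfies the assumptions of Section 1.1. Moreover, the support of $\eta$ is compact. So every $(x,t)\in\mathcal Q$ lies on a trajectory $(y,\alpha)$ of this support.

(ii) Fix a small $\tau>0$. For $|\sigma|\ll\tau$, rescale $y|_{[t,t+\tau]}$ linearly to $[t+\sigma,t+\tau]$. This multiplies its kinetic cost by $\tau/(\tau-\sigma)$ and moves the curve by $O(|\sigma|)$. Since the speed is Lipschitz continuous,
$$u(x,t+\sigma)\le u(x,t)+\sigma\big(\tfrac12|\alpha(t)|^2-\ell(x,t)\big)+C\tau|\sigma|+o(\sigma).$$
Next, rescale $y|_{[t-\tau,t]}$ to $[t-\tau,t+\sigma]$ and use the dynamic programming principle at $(y(t-\tau),t-\tau)$. This gives the matching lower bound. Since $\tau$ is arbitrary,
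$$\partial_tu(x,t)=\tfrac12|\alpha(t)|^2-\ell(x,t).$$

In the same way, the two estimates of Lemma 3.3-(ii) give
$$u(e^{\varepsilon Y_j}(x),t)=u(x,t)-\varepsilon\beta_j(t)+o(\varepsilon).$$
By Theorem 4.1-(ii) and Lemma 1.1, $\alpha$ is continuous at $t$. If $x\in\partial\Sigma$, then $b\cdot\alpha=\dot h=0$ at that time. So in all cases $\alpha(t)=\sum\beta_j(t)c_j(x)=-D_X^\tau u(x,t)$, and (ii) follows.

(iii) Suppose that two trajectories $(y^1,\alpha^1)$ and $(y^2,\alpha^2)$ of the support meet at $(x,t)\in\mathcal Q$, where $x$ may be characteristic. Following the first up to time $t$ and the second afterwards gives another optimal trajectory. Applying (4.1) to all three, we obtain
$$\frac1r\int_{t-r}^{t+r}|\alpha^1-\alpha^2|^2\to0 .$$
So neither the existence nor the value of the limit
$$V(x,t)=\lim_{r\to0}\frac1{2r}\int_{t-r}^{t+r}\alpha$$
depends on the trajectory of the support passing through $(x,t)$. We set $V=0$ where the limit does not exist.

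Since the support is compact, such a trajectory can be selected as a Borel function of $(x,t)$. Its control is the one of least norm, which depends on the curve in a Borel way. Hence $V$ is Borel.

The feedback law holds at each Lebesgue point of $\alpha$. So it holds at every interior time when Theorem 5.1 or Corollary 4.1 applies. By the proof of (ii), $V=-D^\tau_Xu$ at noncharacteristic points. Finally, for a test function $\varphi$, we integrate $\frac d{dt}\varphi(y(t),t)$ with respect to $dt\,d\eta$ and obtain the continuity equation. ∎

**Remark 7.2.** For the Grushin dynamics with $\nu=1$, the characteristic points lie on $\{x_1=0\}$. An optimal control vanishes at almost every time spent on this line. So the continuity equation holds with $V=-D_X^\tau u$ at noncharacteristic points and $V=0$ at characteristic ones, and the whole system is expressed in terms of $u$ and $m$.

## References

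[1] A. Agrachev, P. Lee, Optimal transportation under nonholonomic constraints, *Trans. Amer. Math. Soc.* 361 (2009).

[2] A. Agrachev, A. Sarychev, Abnormal sub-Riemannian geodesics: Morse index and rigidity, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 13 (1996).

[3] P. Albano, P. Cannarsa, C. Sinestrari, Obstacles and singularities of Riemannian distance functions, arXiv:2606.24397.

[4] S. Alexander, I. D. Berg, R. Bishop, The Riemannian obstacle problem, *Illinois J. Math.* 31 (1987).

[5] P. Cannarsa, R. Capuani, Existence and uniqueness for mean field games with state constraints, in *PDE Models for Multi-Agent Phenomena*, Springer, 2018.

[6] P. Cannarsa, R. Capuani, P. Cardaliaguet, $C^{1,1}$-smoothness of constrained solutions in the calculus of variations with application to mean field games, *Math. Eng.* 1 (2019).

[7] P. Cannarsa, R. Capuani, P. Cardaliaguet, Mean field games with state constraints: from mild to pointwise solutions of the PDE system, *Calc. Var. Partial Differential Equations* 60 (2021).

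[8] Y. Chitour, F. Jean, R. Monti, L. Rifford, L. Sacchelli, M. Sigalotti, A. Socionovo, Not all sub-Riemannian minimizing geodesics are smooth, arXiv:2501.18920.

[9] G. Colombo, N. T. Khalil, F. Rampazzo, Rotational controls and uniqueness of constrained viscosity solutions of Hamilton–Jacobi PDE, arXiv:2110.08530.

[10] A. Cutrì, P. Mannucci, C. Marchi, N. Tchou, Constrained Mean Field Games with Grushin type dynamics, arXiv preprint, 2026.

[11] W. W. Hager, Lipschitz continuity for constrained processes, *SIAM J. Control Optim.* 17 (1979).

[12] E. Hakavuori, E. Le Donne, Non-minimality of corners in subriemannian geometry, *Invent. Math.* 206 (2016).

[13] A. Kelley, The stable, center-stable, center, center-unstable, unstable manifolds, *J. Differential Equations* 3 (1967).

[14] G. P. Leonardi, R. Monti, End-point equations and regularity of sub-Riemannian geodesics, *Geom. Funct. Anal.* 18 (2008).

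[15] J.-M. Lasry, P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).

[16] L. Lokutsievskiy, M. Zelikin, Derivatives of sub-Riemannian geodesics are $L_p$-Hölder continuous, *ESAIM Control Optim. Calc. Var.* 29 (2023).

[17] P. Mannucci, C. Marchi, C. Mariconda, N. Tchou, Non-coercive first order Mean Field Games, *J. Differential Equations* 269 (2020).

[18] R. Monti, D. Morbidelli, Regular domains in homogeneous groups, *Trans. Amer. Math. Soc.* 357 (2005).

[19] M. Motta, On nonlinear optimal control problems with state constraints, *SIAM J. Control Optim.* 33 (1995).

[20] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[21] H. M. Soner, Optimal control with state-space constraint I, *SIAM J. Control Optim.* 24 (1986).

[22] R. S. Strichartz, Sub-Riemannian geometry, *J. Differential Geom.* 24 (1986).
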